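# THE CRITIC AS ITS OWN AUDITOR: SQUARE-ROOT REGRET FOR VALUE NETWORKS UNDER BELLMAN CLOSURE ALONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can a value network direct its own exploration with a complete regret guarantee? The guarantee stated for *Litee*, which draws its bonus from the critic's last layer, requires an overparameterized network and contains a term linear in the number of episodes $M$. We introduce *Crab*, a model-free algorithm whose bonus is assembled from a few copies of the critic. Its only structural assumption is that the critic class represents Bellman backups of bounded functions. For a Lipschitz network with $n$ parameters, horizon $H$ and $A$ actions, its regret is $\widetilde O(H^{7/2}n^2\sqrt{AM})$, with no linear term. If the backups share a $d$-dimensional embedding, the regret is $\widetilde O(H^{7/2}d^{3/2}\sqrt{AnM})$. The result needs no tangent kernel, transition model, feature class or coverage condition, and it tolerates approximate closure. The algorithm uses an optimization oracle for empirical objectives that each involve one step of the horizon, and the number of calls is polylogarithmic in $M$.

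## 1 INTRODUCTION

Exploration bonuses in deep reinforcement learning (RL) usually come from separately designed networks. The *Litee* paper [1] proposes using the critic $Q(s,a)=\boldsymbol\theta^\top\phi(s,a|\boldsymbol W)$ instead. For embedding size $d$ and layer size $\iota$, its Theorem 4.2 states, at fixed depth, the regret bound

$$\widetilde O\big(Hd\sqrt M+H^{3/2}\sqrt M\big)+\widetilde O\big(Hd^{5/2}\,M\,\iota^{-1/6}\,\|\boldsymbol q-\tilde{\boldsymbol q}\|_{\boldsymbol H^{-1}}\big).$$

The last factor is an estimation error measured through the neural tangent kernel (NTK), and it is not bounded there. A later version [2] retains a term of this kind.

Widening the network does not make this term harmless. Under the initialization and input symmetry taken from [3], the embedding starts at $\phi\equiv0$, as [3] itself notes. Algorithm 3 of [1] then sets $\boldsymbol\theta=0$, so the gradient in $\boldsymbol W$ and both bonuses vanish. By induction $Q\equiv0$ forever, and the actions never depend on the rewards. With $H=1$ and two actions paying $(1,0)$ or $(0,1)$, one of the two instances has expected regret at least $M/2$, at every width.

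We therefore keep the principle that the critic is the explorer and change the algorithm. ***Crab*** (**Cr**itic with **a**udited **b**onuses) searches its replay buffer for a disagreement between critics that is rare overall but can be reached from an identifiable set of state-action pairs. It then rewards that disagreement.

We make three contributions. First, we prove $\widetilde O(\sqrt M)$ regret for finite networks whose hidden layers may be retrained freely, assuming only Bellman closure. To our knowledge, this is the first such rate for a model-free method that optimizes over one step at a time, even in the special case of low-rank MDPs with unknown features. Second, we replace the uncontrolled term above by an explicit multiple of the closure error, which disappears under exact closure. Third, we obtain these guarantees with polylogarithmically many policy changes and training calls, and without a covariance matrix.

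## 2 RELATED WORK

**Multi-Armed Bandits**. Last-layer exploration was studied in [3; 4]. Our action distribution is inverse gap weighting [5; 6], and our comparison of estimated and true gaps across epochs follows FALCON [7]. Lemma B.1 is an $\ell_1$ potential bound in the spirit of [8]. Its proof uses the recursion for online Lewis weights [9].

**Exploration in RL**. Yang et al. [10] analyze optimistic value iteration when backups lie in a kernel or NTK ball. Outside that regime, a recent analysis of feature learning obtains $M^{2/3}$ regret [11].

Square-root regret with general function classes is known through global optimism [12; 13; 14]. These methods solve a constrained search over all $H$ steps jointly. In low-rank MDPs, [14] scales as $\sqrt d$, which is better than our $d^{3/2}$.

Methods with simpler oracles have mostly been studied in low-rank MDPs. Some require a realizable class of transition densities [15; 16; 17; 18]. The model-free ones [19; 20; 21] require a class containing one embedding that linearizes all backups, solve min–max problems, and give PAC guarantees. We borrow discriminators built from the learner's own class from [19; 20], the passage to the preceding step from [15], and optimism on average from [16]. The results of [22; 23] indicate that ordinary regression alone cannot suffice, which motivates our second training objective.

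Table 1: Guarantees with a learned representation. Factors of $H$ and logarithms are omitted, and $L$ is the log-size of the critic class.

| Method | What must be represented | Optimization | Guarantee |
|---|---|---|---|
| *Litee* [1] | values, in the NTK regime | gradient steps | $d\sqrt M$ + linear term |
| GOLF [13; 14] | backups (rank $d$) | all steps jointly | $\sqrt{dALM}$ regret |
| [16; 17] | transition densities | likelihood | PAC, near-optimal in [17] |
| [18] | transition densities | estimation and planning | $M^{3/4}$ regret |
| VoX [21] | shared embedding | one-step min–max | $d^{13}A^2L/\epsilon^2$ episodes |
| ***Crab*** | backups (rank $d$) | one step | $d^{3/2}\sqrt{ALM}$ regret |
| ***Crab*** | backups only | one step | $L^2\sqrt{AM}$ regret |

## 3 METHODOLOGY

We write $z=(s,a)$, $x_+=\max\{x,0\}$ and $[H]=\{1,\dots,H\}$. All functions are measurable, and logarithms are natural.

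### 3.1 PRELIMINARY

Consider an undiscounted episodic MDP with an arbitrary state space $\mathcal S$, $A$ actions, rewards $r_h(z)\in[0,1]$ and transitions $\mathbb P_h$. Initial states are drawn independently from a fixed distribution. Put $\mathbb P_hv(z)=\mathbb E[v(s_{h+1})\mid z_h=z]$, and let $\mathbb P_0v$ be the constant $\mathbb Ev(s_1)$.

The critic class $\mathcal F$ is a finite set of functions of $z$ with values in $[0,1]$, for example clipped networks with finite-precision weights. Fix $L\ge\max\{1,\log|\mathcal F|\}$. Corollary 4.3 treats real weights.

**Assumption 3.1** (Bellman closure). *There is a known $\xi>0$ such that, for every $h\in[H]$ and $v:\mathcal S\to[0,1]$, the function $\mathbb P_hv$ is within $\xi$ of $\mathcal F$ in supremum norm. The same holds for $r_h/H+\mathbb P_hv$ whenever $v\le1-1/H$.*

This is the closure condition of [10], whose assumptions [1] invokes, with an arbitrary class in place of a kernel ball. Every weight of the approximating network may depend on $v$. For $H\ge2$, the reward-free half follows from the other half after adding the clipped differences $2(f-f')$ to the class. This changes $L$ and $\xi$ by constant factors.

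We set $d_*=L$ by default. Suppose instead that it is known that, for each $h$, all $\mathbb P_hv$ lie within $\xi$ of some $d$-dimensional space of bounded functions. Then we may take $d_*=d$. The space itself need not be known.

### 3.2 *Crab*: EXPLORATION BY AUDITING THE CRITIC

Let $D$ be the least positive integer with $D\ge1+4d_*\log(1+8H^2D^2M)$, so that $D=O(d_*\log(2Hd_*M))$. For a failure probability $\delta$ and sufficiently large absolute constants $C_1,C_2$, set

$$T=2HD,\qquad \kappa=\frac1{700H},\qquad p=\frac1{2H},\qquad \eta=\frac1M+12T^3\xi,$$

$$\ell=C_1\Big(DL+\log\frac{HM}\delta\Big),\qquad \varepsilon_0=\sqrt{\frac{H^3D^2A\ell}M}+C_2\sqrt A\,T^4D\,\xi .$$

**Costs from a frozen critic**. An epoch has an accuracy $\varepsilon\le1$ and estimated gaps $\Delta_h(s,a)\in[0,1]$ with $\min_a\Delta_h(s,a)=0$. Define

$$c_h=\kappa(\varepsilon+\Delta_h),\qquad \alpha=\frac{10^5HA\ell}{\kappa\varepsilon},\qquad B=600D\alpha .$$

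The distribution $\beta_h(\cdot|s)$ gives each action mass $\varepsilon/(A(\varepsilon+\Delta_h(s,a)))$ and puts the remaining mass on an action with zero gap. Hence

$$\beta_h(a|s)\ge\frac{\kappa\varepsilon}{A\,c_h(s,a)}\ge\frac\varepsilon{2A},\qquad \mathbb E_{a\sim\beta_h}c_h(s,a)\le2\kappa\varepsilon. \tag{1}$$

The agent acts greedily with probability $1-p$ and samples from $\beta_h$ otherwise. The corresponding value operator is

$$\mathcal M_hQ(s)=(1-p)\max_aQ(s,a)+p\,\mathbb E_{a\sim\beta_h}Q(s,a).$$

**The audit**. The class $\mathcal G_h$ of *disagreements* consists of the state functions

$$g=\min\Big\{1,\ \max_a(f_1-65f_2-c_h)_++\max_a(|f_3-f_4|-c_h)_+\Big\},\qquad f_1,\dots,f_4\in\mathcal F.$$

The *selectors* are the indicators $\sigma=\mathbf 1\{f\ge64f'+130\eta\}$ with $f,f'\in\mathcal F$. Given a bonus $R:\mathcal S\to[0,1]$, the audit at step $h$ solves

$$\max_{\sigma,\ g\in\mathcal G_{h+1}}\ \sum_i\sigma(z_h^i)\big[g(s_{h+1}^i)-8R(s_{h+1}^i)-8\eta\big]\quad\text{subject to}\quad\sum_ig(s_{h+1}^i)\le3\alpha, \tag{2}$$

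where $i$ ranges over the episodes in the buffer. The problem is feasible because $0\in\mathcal G_{h+1}$. We assume an oracle that solves (2) and least squares over $\mathcal F$.

---

**Algorithm 1** *Crab*. Execution stops after $M$ episodes.

1. Set $\varepsilon=1$ and $\Delta_h\equiv0$.
2. While $\varepsilon\ge\varepsilon_0$, empty the buffer and run an epoch consisting of (a) and (b).

   **(a) Explore.** For rounds $t=1,\dots,T$:
   - Set $V_{H+1}=0$ and $R_2=\dots=R_{H+1}=0$. For $h=H,\dots,1$:
     - If $h<H$, solve (2) with $R=R_{h+1}$. If its value exceeds $9\ell$, replace $R_{h+1}$ by $\max\{R_{h+1},g\}$ for the maximizing $g$ and repeat, making at most $D$ replacements.
     - Fit $f_h\in\mathcal F$ by least squares to the targets $(V_{h+1}+64R_{h+1})(s^i_{h+1})/65$.
     - Set $Q_h=\min\{1,6\kappa-2c_h+65f_h\}$ and $V_h=\mathcal M_hQ_h$.
   - Let $\pi^t$ be greedy for $Q_h$ with probability $1-p$ and follow $\beta_h$ otherwise. Run and store full episodes of $\pi^t$ until the sum of all costs $c_h(z_h)$ incurred in this round reaches $B$.

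   **(b) Refit.** Set $\bar V_{H+1}=0$. For $h=H,\dots,1$, fit $\bar f_h\in\mathcal F$ by least squares to $r_h^i/H+\bar V_{h+1}(s^i_{h+1})$, and set $\bar Q_h=\min\{\bar f_h,(H-h+1)/H\}$ and $\bar V_h=\max_a\bar Q_h$. Then replace $\Delta_h$ by $\bar V_h-\bar Q_h$ and halve $\varepsilon$.
3. In the remaining episodes, play actions with $\Delta_h=0$.

---

## 4 THEORETICAL ANALYSIS

Let $\pi_m$ be the policy of episode $m$. We use the regret of [1].

**Definition 4.1.** *The cumulative regret is $\mathrm{Regret}_M=\sum_{m=1}^M\big[V_1^*(s_1^m)-Q_1^{\pi_m}(s_1^m,a_1^m)\big]$.*

**Theorem 4.2.** *Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\mathrm{Regret}_M\le C\,H^{7/2}D\sqrt{AM\Big(DL+\log\frac{HM}\delta\Big)}+C\,H^6D^5\sqrt A\;\xi M,$$

*where $C$ is an absolute constant. It uses $O(HD\log 2M)$ policies and $O(H^2D^2\log 2M)$ oracle calls.*

The proof is in Appendix A. Unlike the last term in [1], the second term depends only on the class and the MDP, and exact closure removes it.

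**Corollary 4.3.** *Let the critics be networks $\boldsymbol\theta^\top\phi(\cdot|\boldsymbol W)$ clipped to $[0,1]$. Suppose their $n$ parameters are scaled to lie in $[-1,1]^n$, and the output is $K$-Lipschitz in the parameters, in supremum norms. If this class contains the backups in Assumption 3.1 exactly, then Algorithm 1, run with suitably rounded weights, satisfies*

$$\mathrm{Regret}_M=\widetilde O\big(H^{7/2}n^2\sqrt{AM}\big)$$

*with probability at least $1-\delta$. If at each step all $\mathbb P_hv$ are linear in one unknown $d$-dimensional embedding, where $d\le n$, then the choice $d_*=d$ gives*

$$\mathrm{Regret}_M=\widetilde O\big(H^{7/2}d^{3/2}\sqrt{AnM}\big).$$

*Here $\widetilde O$ hides polylogarithmic factors in $H,A,n,M,K,1/\delta$.*

*Proof.* Let $Z=2HAnM(1+K)$ and $\xi=Z^{-8}$. A parameter grid of spacing $\xi/(1+K)$ satisfies Assumption 3.1 with $L=O(n\log Z)$. The second term of Theorem 4.2 is then $O(1)$. $\square$

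**Low-rank MDPs**. Consider a low-rank MDP with linear rewards, the usual norm bounds, and features in a finite class $\Phi$. Discretizing the linear head gives $L=\widetilde O(d+\log|\Phi|)$. By (4) below, the uniform mixture of the played policies is $\epsilon$-optimal after $\widetilde O(H^7d^3AL/\epsilon^2)$ episodes. VoX [21], which is also reward-free, needs $\widetilde O(H^6d^{13}A^2L/\epsilon^2)$.

**Necessary factors**. Realizable contextual bandits with $e^L$ candidate reward functions force regret $\Omega(\sqrt{ALM/\log A})$ once $M\ge L/\log A$ [24]. Treating the binary reward as the next state gives an instance with $H=d=2$. So the factor $\sqrt{ALM}$ is optimal up to logarithms, and the embedding size alone cannot control the regret for general critic classes.

## 5 CONCLUSION

A critic class that represents its Bellman backups also supplies the bonuses needed for square-root regret. This holds at finite width and requires no model of the dynamics.

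The result has limits. It concerns *Crab* rather than the original *Litee* update, and each bonus stores up to $4D$ critics. It assumes exact solutions of nonconvex training problems and does not show that gradient descent finds them. It does not give $\sqrt M$ regret for classes of polynomial metric entropy, such as a full ReLU NTK ball. We do not claim that the powers of $H$ and $D$ are optimal, and we report no experiments.

## REFERENCES

[1] The Critic as an Explorer: Lightweight and Provably Efficient Exploration for Deep Reinforcement Learning. Manuscript.

[2] Y. Li. CAE: Repurposing the Critic as an Explorer in Deep Reinforcement Learning. arXiv:2503.18980.

[3] P. Xu, Z. Wen, H. Zhao, Q. Gu. Neural Contextual Bandits with Deep Representation and Shallow Exploration. arXiv:2012.01780.

[4] C. Riquelme, G. Tucker, J. Snoek. Deep Bayesian Bandits Showdown. ICLR 2018.

[5] N. Abe, P. Long. Associative Reinforcement Learning Using Linear Probabilistic Concepts. ICML 1999.

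[6] D. Foster, A. Rakhlin. Beyond UCB. ICML 2020.

[7] D. Simchi-Levi, Y. Xu. Bypassing the Monster. Mathematics of Operations Research, 2022.

[8] Q. Liu, A. Chung, C. Szepesvári, C. Jin. When Is Partially Observable Reinforcement Learning Not Scary? COLT 2022.

[9] D. Woodruff, T. Yasuda. Online Lewis Weight Sampling. arXiv:2207.08268.

[10] Z. Yang, C. Jin, Z. Wang, M. Wang, M. Jordan. Provably Efficient Reinforcement Learning with Kernel and Neural Function Approximations. NeurIPS 2020.

[11] S. Li, D. Zhang, D. Zou, W. Zhang. On the Feature Evolution of Temporal Difference Learning. arXiv:2611.04158.

[12] K. Dong, J. Peng, Y. Wang, Y. Zhou. $\sqrt n$-Regret for Learning in Markov Decision Processes with Function Approximation and Low Bellman Rank. COLT 2020.

[13] C. Jin, Q. Liu, S. Miryoosefi. Bellman Eluder Dimension. NeurIPS 2021.

[14] T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade. The Role of Coverage in Online Reinforcement Learning. ICLR 2023.

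[15] A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE. arXiv:2006.10814.

[16] M. Uehara, X. Zhang, W. Sun. Representation Learning for Online and Offline RL in Low-rank MDPs. arXiv:2110.04652.

[17] Near-optimal PAC Learning for Low-rank MDPs. arXiv:2612.28975.

[18] H. Hu, J. Qian, D. Simchi-Levi. Model-Based Reinforcement Learning with Double Oracle Efficiency in Policy Optimization and Offline Estimation. arXiv:2605.00393.

[19] A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal. Model-free Representation Learning and Exploration in Low-rank MDPs. arXiv:2102.07035.

[20] X. Zhang et al. Efficient Reinforcement Learning in Block MDPs: A Model-free Representation Learning Approach. arXiv:2202.00063.

[21] Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient Model-Free Exploration in Low-Rank MDPs. arXiv:2307.03997.

[22] N. Golowich, A. Moitra, D. Rohatgi. Exploration Is Harder than Prediction. FOCS 2024.

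[23] D. Rohatgi, D. Foster. Necessary and Sufficient Oracles. COLT 2025.

[24] A. Agarwal, M. Dudík, S. Kale, J. Langford, R. Schapire. Contextual Bandit Learning with Predictable Rewards. AISTATS 2012.

## A PROOF

For a policy $\pi$, let $J(\pi)=\mathbb E_\pi\sum_hr_h/H$ and $\mathrm{reg}(\pi)=J(\pi^*)-J(\pi)$. Within an epoch, let

$$\mathrm{Gap}(\pi)=\sum_h\mathbb E_\pi\Delta_h,\qquad \mathrm{Cost}(\pi)=\sum_h\mathbb E_\pi c_h=\kappa\big(H\varepsilon+\mathrm{Gap}(\pi)\big).$$

A function with index $h$ is evaluated at step $h$. Let $m_t$ be the length of round $t$, and let $N$ be the current number of episodes in the buffer. For a function $\psi$ of a trajectory, define

$$\langle\psi\rangle=\sum_{i\text{ in the buffer}}\mathbb E_{\pi_i}\psi .$$

Each expectation is over a fresh trajectory, with $\psi$ held fixed even if it was chosen from data. At the start of round $t$ we have $\langle\psi\rangle=\sum_{j<t}m_j\mathbb E_{\pi^j}\psi$.

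*Proof of Theorem 4.2.* Work on the event of Lemma B.2. Every pair $(\Delta,\varepsilon)$ produced by the algorithm satisfies, for all $\pi$,

$$\mathrm{Gap}(\pi)\le2\,\mathrm{reg}(\pi)+H\varepsilon,\qquad \mathrm{reg}(\pi)\le2\,\mathrm{Gap}(\pi)+H\varepsilon. \tag{3}$$

Indeed, (3) is immediate for $\Delta=0$ and $\varepsilon=1$, and Lemma B.6 carries it through each completed epoch.

By (3), $\mathrm{reg}(\pi^t)\le2\,\mathrm{Cost}(\pi^t)/\kappa$. By Lemma B.3(b), an epoch, completed or not, therefore contributes

$$\sum_tm_t\,\mathrm{reg}(\pi^t)\le6TB/\kappa=O(H^4D^2A\ell/\varepsilon).$$

These bounds form a geometric series over $\varepsilon\ge\varepsilon_0$. In Step 3 we have $\mathrm{Gap}=0$ and $\varepsilon<\varepsilon_0$, so each episode contributes at most $H\varepsilon_0$. Thus

$$\sum_m\mathrm{reg}(\pi_m)=O\Big(\frac{H^4D^2A\ell}{\varepsilon_0}+MH\varepsilon_0\Big)=O\big(H^{5/2}D\sqrt{A\ell M}+H^5D^5\sqrt A\,\xi M\big). \tag{4}$$

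Lemma B.2(d) gives $\mathrm{Regret}_M\le2H\sum_m\mathrm{reg}(\pi_m)+H\ell$. If $\ell\le M$, the last term is at most $H\sqrt{\ell M}$. Otherwise $\mathrm{Regret}_M\le HM\le H\sqrt{\ell M}$ directly.

Since $\varepsilon_0\ge M^{-1/2}$, there are $O(\log2M)$ epochs. Each has $T$ rounds, and each round makes $O(HD)$ oracle calls. $\square$

## B LEMMAS

### B.1 POTENTIAL AND CONCENTRATION

**Lemma B.1.** *Fix $h\in\{0,\dots,H\}$ and $k\le T$. Let $\nu_1,\dots,\nu_k$ be nonnegative measures of mass at most one on state-action pairs, and let $v_1,\dots,v_k:\mathcal S\to[0,1]$. Put $X_{ij}=\int\mathbb P_hv_j\,d\nu_i$. For both $Y=X$ and $Y=X^\top$,*

$$\sum_{j=1}^k\min\Big\{1,\frac{Y_{jj}}{\eta+\sum_{i<j}Y_{ij}}\Big\}\le D.$$

*Proof.* Let $\tau=6k^{3/2}\xi$, and let $q$ be the number of singular values of $X$ exceeding $\tau$. We first show that $q\le d_*$.

- If $h=0$, then $X$ has rank at most one.
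- If $d_*=d$, then $X$ is entrywise within $\xi$ of a matrix of rank at most $d$. It is therefore within $k\xi\le\tau$ of that matrix in operator norm.
- Suppose $d_*=L$. For $y\in[0,1/k]^k$, apply Assumption 3.1 to $\sum_jy_jv_j$. This shows that the image of the cube under $X$ is covered by $|\mathcal F|$ Euclidean balls of radius $\sqrt k\,\xi$. The cube contains a ball of radius $1/(2k)$. So the projection of its image onto the top $q$ left singular vectors contains a $q$-dimensional ball of radius $\tau/(2k)=3\sqrt k\,\xi$. Comparing volumes gives $3^q\le|\mathcal F|$, hence $q\le L$.

Since $\|Y\|_{\rm op}\le k$, the truncated singular value decomposition gives $Y_{ij}=x_i^\top w_j+E_{ij}$, where $x_i,w_j\in\mathbb R^q$, $\|x_i\|\le1$, $\|w_j\|\le k$ and $\|E\|_{\rm op}\le\tau$. In particular, $\sum_i|E_{ij}|\le\sqrt k\,\tau\le\eta/2$.

Define

$$\Lambda_1=\Big(\frac\eta{2k}\Big)^2I,\qquad u_i=\|x_i\|_{\Lambda_i^{-1}},\qquad \Lambda_{i+1}=\Lambda_i+\frac{x_ix_i^\top}{u_i},$$

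where $\|x\|_\Lambda^2=x^\top\Lambda x$, and no update is made if $x_i=0$. Since $|x_i^\top w|\le u_i\|w\|_{\Lambda_i}$, we have

$$\|w\|^2_{\Lambda_{i+1}}\le\|w\|_{\Lambda_i}^2+|x_i^\top w|\,\|w\|_{\Lambda_i},\qquad\text{so}\qquad\|w\|_{\Lambda_{i+1}}\le\|w\|_{\Lambda_i}+|x_i^\top w|. \tag{5}$$

It follows that

$$\|w_j\|_{\Lambda_j}\le\frac\eta2+\sum_{i<j}|x_i^\top w_j|\le\eta+\sum_{i<j}Y_{ij}.$$

The $j$th ratio in the lemma is therefore at most $u_j+\tau/\eta$, and $k\tau/\eta\le1$. By (5), the eigenvalues of $\Lambda_{k+1}$ are at most $(\eta/(2k)+k)^2$. Hence

$$\sum_j\min\{1,u_j\}\le2\sum_j\log(1+u_j)=2\log\frac{\det\Lambda_{k+1}}{\det\Lambda_1}\le4d_*\log\Big(1+\frac{2k^2}\eta\Big)\le D-1.\qquad\square$$

Call an adapted sequence of $[0,1]$-valued variables *regular* if, at all times, its partial sum $\widehat S$ and the sum $S$ of its conditional means satisfy $\widehat S\le2S+\ell$ and $S\le2\widehat S+\ell$.

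**Lemma B.2.** *With probability at least $1-\delta$, the following hold simultaneously.*

*(a) In each epoch, the sequences $g(s^i_{h+1})$, $\sigma(z_h^i)$, $\sigma(z_h^i)g(s^i_{h+1})$ and $\sigma(z_h^i)R(s^i_{h+1})$ are regular. This holds for all $h<H$, all selectors $\sigma$, all $g\in\mathcal G_{h+1}$, and all maxima $R$ of at most $D$ members of $\mathcal G_{h+1}$.*

*(b) Every least-squares fit $\hat f$ made by the algorithm satisfies $\langle(\hat f-u)^2\rangle\le\ell+3N\xi^2$. Here $u$ is the conditional mean of its target function given $z_h$.*

*(c) In each round, the episode costs $\sum_hc_h(z_h^i)$ are regular.*

*(d) The summands of $\mathrm{Regret}_M/H$ are regular. Their conditional means are $\mathrm{reg}(\pi_m)$.*

*Proof.* We use Freedman's inequality in the following form. If $Z_i$ are martingale differences with $|Z_i|\le1/\lambda$, then with probability at least $1-2e^{-\ell/32}$, at all times,

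$$\Big|\sum_iZ_i\Big|\le\lambda\sum_i\mathbb E[Z_i^2\mid\text{past}]+\frac\ell{32\lambda}.$$

This follows from $e^x\le1+x+x^2$ for $x\le1$ and Ville's inequality. For $[0,1]$-valued variables, taking $\lambda=1/2$ gives $|\widehat S-S|\le S/2+\ell/16$, which implies regularity.

For (b), fix $f\in\mathcal F$ and a target function $y\in[0,1]$. The variable $(f-y)^2-(u-y)^2$ lies in $[-1,1]$. Given $z_h$, it has mean $(f-u)^2$ and second moment at most $4(f-u)^2$. Taking $\lambda=1/8$, its sum lies between

$$\tfrac12\langle(f-u)^2\rangle-\ell/4\qquad\text{and}\qquad\tfrac32\langle(f-u)^2\rangle+\ell/4.$$

Comparing $\hat f$ with a member of $\mathcal F$ within $\xi$ of $u$ gives (b).

It remains to take a union bound. Conditionally on the start of an epoch, $c_h$ and $\beta_h$ are fixed. Every function in (a), and every possible target, is then specified by $h$ and $O(D)$ members of $\mathcal F$. There are at most $M$ epochs and $M$ rounds, and each starts at a stopping time. So there are at most $HMe^{O(DL)}$ events, and a large $C_1$ suffices. $\square$

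The remaining lemmas are stated on this event. For a function $e(s,a)$, define

$$\Gamma_h[e](s)=\min\Big\{1,\max_a\big(|e(s,a)|-c_h(s,a)\big)_+\Big\}.$$

**Lemma B.3.** *Throughout each epoch:*

*(a) $\xi\le\eta\le1$, $\ \xi\le\kappa\varepsilon$, $\ N\eta\le\alpha/1000$ and $N\xi^2\le\ell$.*

*(b) $m_t\mathrm{Cost}(\pi^t)\le3B$. If round $t$ is completed, then also $m_t\mathrm{Cost}(\pi^t)\ge260D\alpha$.*

*(c) If $\langle e(z_h)^2\rangle\le4\cdot65^2\ell$, then $\langle\Gamma_h[e]\rangle\le\alpha/10$.*

*Proof.* (a) Each episode costs at least $\kappa H\varepsilon=\varepsilon/700$. Hence

$$N=O(TD\alpha/\varepsilon)=O(T^3A\ell/\varepsilon^2).$$

Also $N\le M$ and $\xi\le\varepsilon/(C_2\sqrt A\,T^4D)$. Therefore $N\eta\le1+O(\alpha/C_2)$ and $N\xi^2=O(\ell/C_2^2)$. An epoch is run only if $\varepsilon_0\le1$, which forces $M\ge2$. All the claims follow for large $C_2$.

(b) An episode costs at most $2\kappa H\le1$. So the observed cost of a round is at most $B+1$, and it is at least $B$ on completion. Lemma B.2(c) gives the bounds $2(B+1)+\ell\le3B$ and $(B-\ell)/2\ge260D\alpha$.

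(c) We have $(|e|-c_h)_+\le e^2/(4c_h)$. By (1), every policy of the epoch satisfies $\pi(a|s)\ge\kappa\varepsilon/(2HAc_h(s,a))$. Thus

$$\langle\Gamma_h[e]\rangle\le\frac{HA}{2\kappa\varepsilon}\langle e^2\rangle\le\frac{8450\,HA\ell}{\kappa\varepsilon}\le\frac\alpha{10}.\qquad\square$$

### B.2 THE AUDITED BONUS

**Lemma B.4.** *In each round and for each $h<H$, the final bonus $R=R_{h+1}$ satisfies $\langle R\rangle\le7D\alpha$. Moreover, every $g\in\mathcal G_{h+1}$ with $\langle g\rangle\le\alpha$ satisfies*

$$\Big\langle\max_a(\mathbb P_hg-64\,\mathbb P_hR)_+(s_h,a)\Big\rangle\le\alpha/4.$$

*Proof.* Each function added to $R$ has empirical sum at most $3\alpha$, and hence population sum at most $7\alpha$. This proves the first claim.

For a pair $(\sigma,g)$ and a current bonus $R$, put

$$\mathsf a=\langle\sigma\,\mathbb P_hg\rangle,\qquad \mathsf b=\langle\sigma(\mathbb P_hR+\eta)\rangle.$$

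By Lemma B.2(a) and $\eta\le1$, the objective $S$ of (2) at this pair satisfies

$$\tfrac12\mathsf a-16\mathsf b-\tfrac{33}2\ell\le S\le2\mathsf a-4\mathsf b+9\ell. \tag{6}$$

*The final audit value is at most $9\ell$.* Suppose not. Then $D$ replacements were made, and one more is possible. This yields bonuses $0=R^0\le\dots\le R^{D+1}$ and pairs $(\sigma_j,g_j)$ with $R^j=\max\{R^{j-1},g_j\}$. By (6), the $j$th pair has $\mathsf a>2\mathsf b$ relative to $R^{j-1}$.

Let $\nu_j$ be the probability measure $\psi\mapsto\langle\sigma_j\psi\rangle/\langle\sigma_j\rangle$, which is well defined because $\mathsf a>0$. Let $v_j=R^j-R^{j-1}$, so that $v_j\ge g_j-R^{j-1}$. Then

$$\int\mathbb P_hv_j\,d\nu_j\ge\eta+\int\mathbb P_hR^{j-1}d\nu_j=\eta+\sum_{i<j}\int\mathbb P_hv_i\,d\nu_j .$$

Apply Lemma B.1 with $Y=X^\top$ and $k=D+1\le T$. All $D+1$ summands equal one, a contradiction.

*The bonus dominates $g$.* Since $\langle g\rangle\le\alpha$, regularity makes $g$ feasible in (2). Choose $f,f'\in\mathcal F$ within $\xi$ of $\mathbb P_hg$ and $\mathbb P_hR$, and let $\sigma$ be their selector. Since $\xi\le\eta$:

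- where $\sigma=1$, we have $\mathbb P_hg\ge64(\mathbb P_hR+\eta)$;
- where $\sigma=0$, we have $\mathbb P_hg-64\mathbb P_hR\le195\eta$.

The first fact gives $\mathsf a\ge64\mathsf b$. By (6), $S\le9\ell$ gives $\mathsf a\le32\mathsf b+51\ell$. Together these imply $\mathsf a\le102\ell$.

The second fact gives $(\mathbb P_hg-64\mathbb P_hR)_+\le\sigma\mathbb P_hg+195\eta$. By (1), every policy of the epoch gives each action probability at least $\varepsilon/(4HA)$. The quantity in the lemma is therefore at most

$$\frac{4HA}\varepsilon\cdot102\ell+195N\eta\le\frac\alpha{20}+\frac\alpha5=\frac\alpha4.\qquad\square$$

### B.3 ACCURACY OF THE REFITTED CRITIC

Let $\bar e_h=\bar Q_h-r_h/H-\mathbb P_h\bar V_{h+1}$ and $\mathrm{Err}(\pi)=\sum_h\mathbb E_\pi|\bar e_h|$.

**Lemma B.5.** *After a completed epoch, every policy $\pi$ satisfies $\mathrm{Err}(\pi)\le(H\varepsilon+\mathrm{Gap}(\pi))/16$. Here $\varepsilon$ and $\mathrm{Gap}$ are those used during the epoch.*

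*Proof.* **Step 1: a value function that rewards error.** Choose $f_h^\circ\in\mathcal F$ within $\xi$ of $r_h/H+\mathbb P_h\bar V_{h+1}$, and put $\zeta_h=\Gamma_h[\bar f_h-f_h^\circ]$. That backup is at most $(H-h+1)/H$, so clipping does not increase the error. Hence

$$|\bar e_h|\le|\bar f_h-f_h^\circ|+\xi\le2c_h+\zeta_h. \tag{7}$$

At the end of the epoch, Lemmas B.2(b) and B.3(a) give $\langle(\bar f_h-f_h^\circ)^2\rangle\le10\ell$. So $\langle\zeta_h\rangle\le\alpha/10$ by Lemma B.3(c). Since $\zeta_h\ge0$, the same bound holds for every earlier buffer of the epoch.

Set $U_{H+1}=0$. Going backward, choose $f_h^\flat\in\mathcal F$ within $\xi$ of $\mathbb P_hU_{h+1}$ and set

$$U_h=\mathcal M_h(6\kappa-3c_h+f_h^\flat)+\frac{\zeta_h}{2H}.$$

We have $c_h\le2\kappa$ and $6\kappa+\xi\le1/(2H)$. By induction, both $U_h$ and the argument of $\mathcal M_h$ lie in $[0,(H-h+1)/H]$. So the construction is well defined.

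**Step 2: optimism on average.** Fix a round $t$, and use the buffer from its start. Let

$$e_h=65f_h-\mathbb P_h(V_{h+1}+64R_{h+1}).$$

Lemmas B.2(b) and B.3 give $\langle\Gamma_h[e_h]\rangle\le\alpha/10$. Define $g_{H+1}=0$ and

$$g_h=\min\Big\{1,\ \max_a(f_h^\flat-65f_h-c_h)_++\zeta_h\Big\}\in\mathcal G_h .$$

These functions depend on later data. This is harmless, because Lemma B.4 holds for all members of the class at once.

The operator $\mathcal M_h$ is monotone and commutes with adding a function of the state. Since $6\kappa-3c_h+f_h^\flat\le1$ and $U_h-V_h\le1$, it follows that $U_h-V_h\le g_h$. Using this at step $h+1$ gives

$$f_h^\flat-65f_h-c_h\le\xi+(\mathbb P_hg_{h+1}-64\mathbb P_hR_{h+1})+(|e_h|-c_h).$$

Consequently,

$$g_h\le\xi+\max_a(\mathbb P_hg_{h+1}-64\mathbb P_hR_{h+1})_++\Gamma_h[e_h]+\zeta_h .$$

The second term vanishes for $h=H$. For $h<H$, Lemma B.4 bounds its population sum by $\alpha/4$ whenever $\langle g_{h+1}\rangle\le\alpha$. Backward induction therefore gives

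$$\langle g_h\rangle\le\frac\alpha{1000}+\frac\alpha4+\frac\alpha{10}+\frac\alpha{10}\le\alpha\qquad\text{for all }h.$$

In particular, the error does not grow along the horizon.

Next, $V_h=\mathbb E_{a\sim\pi^t}Q_h$, and

$$Q_h\le6\kappa-c_h+\mathbb P_h(V_{h+1}+64R_{h+1})+\Gamma_h[e_h].$$

When $\Gamma_h[e_h]<1$ this follows from the definition of $e_h$. Otherwise it follows from $Q_h\le1$.

For the analysis only, put $R_1=g_1$, and let

$$\psi_h^t=\frac{\Gamma_h[e_h]+64R_h}{65}\in[0,1].$$

Then $\langle\psi_h^t\rangle\le7D\alpha$. Unrolling the bound on $Q_h$ along $\pi^t$ and using $U_1\le V_1+g_1$ gives

$$\mathbb EU_1(s_1)\le6\kappa H-\mathrm{Cost}(\pi^t)+65\sum_h\mathbb E_{\pi^t}\psi_h^t. \tag{8}$$

**Step 3: some round finds little that is new.** Let $\bar N$ be the length of the epoch. For each $h\in[H]$, apply Lemma B.1 at step $h-1$ with $Y=X$ and $v_t=\psi_h^t$. Take $\nu_t$ to be $m_t/\bar N$ times the law of $z_{h-1}$ under $\pi^t$, using any fixed law when $h=1$. Since

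$$\bar N\eta+\sum_{j<t}m_j\mathbb E_{\pi^j}\psi_h^t\le8D\alpha,$$

summing over $h$ yields

$$\sum_{t=1}^T\sum_{h=1}^H\min\Big\{1,\frac{m_t\mathbb E_{\pi^t}\psi_h^t}{8D\alpha}\Big\}\le HD=\frac T2 .$$

Some round $t$ has inner sum at most $1/2$, so none of its terms is truncated. For that round, Lemma B.3(b) gives

$$65\,m_t\sum_h\mathbb E_{\pi^t}\psi_h^t\le260D\alpha\le m_t\mathrm{Cost}(\pi^t).$$

By (8),

$$\mathbb EU_1(s_1)\le6\kappa H. \tag{9}$$

**Step 4: transfer to any policy.** Given $\pi$, toss an independent coin with head probability $p$ at each step. Let $\pi'$ follow $\pi$ before the first head, and follow $\beta$ from that head onward.

Given the past, each action law of $\pi'$ has the form $(1-p)\mu+p\beta_h$ for some distribution $\mu$. So $\mathcal M_h$ dominates the expectation under that law. Unrolling the definition of $U$ gives

$$\mathbb EU_1(s_1)\ge6\kappa H-3\,\mathrm{Cost}(\pi')-H\xi+\frac1{2H}\sum_h\mathbb E_{\pi'}\zeta_h .$$

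By (1), $\mathrm{Cost}(\pi')\le\mathrm{Cost}(\pi)+2\kappa\varepsilon H\le3\,\mathrm{Cost}(\pi)$. Also $H\xi\le\mathrm{Cost}(\pi)$. With probability at least $1/2$ no head occurs, so $\mathbb E_{\pi'}\zeta_h\ge\frac12\mathbb E_\pi\zeta_h$. Combining these facts with (9) gives

$$\sum_h\mathbb E_\pi\zeta_h\le40H\,\mathrm{Cost}(\pi).$$

Finally, by (7),

$$\mathrm{Err}(\pi)\le42H\,\mathrm{Cost}(\pi)=\tfrac{42}{700}\big(H\varepsilon+\mathrm{Gap}(\pi)\big)\le\tfrac1{16}\big(H\varepsilon+\mathrm{Gap}(\pi)\big).\qquad\square$$

**Lemma B.6.** *If (3) holds during a completed epoch, then it holds for the new gaps with $\varepsilon/2$ in place of $\varepsilon$.*

*Proof.* Lemma B.5 and (3) give $\mathrm{Err}(\pi)\le(H\varepsilon+\mathrm{reg}(\pi))/8$ for every $\pi$. Write $\mathrm{Gap}'$ for the gap sum formed from the new gaps. Telescoping along a trajectory gives

$$\mathbb E\bar V_1(s_1)-J(\pi)=\mathrm{Gap}'(\pi)+\sum_h\mathbb E_\pi\bar e_h. \tag{10}$$

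Let $\hat\pi$ be greedy for $\bar Q$, so that $\mathrm{Gap}'(\hat\pi)=0$. Subtracting (10) for $\hat\pi$ from (10) for $\pi$ gives

$$\mathrm{Gap}'(\pi)\le\mathrm{reg}(\pi)-\mathrm{reg}(\hat\pi)+\mathrm{Err}(\pi)+\mathrm{Err}(\hat\pi)\le\tfrac98\mathrm{reg}(\pi)+\tfrac14H\varepsilon .$$

Subtracting (10) for $\pi^*$ instead, and using $\mathrm{Gap}'(\pi^*)\ge0$, gives

$$\mathrm{reg}(\pi)\le\mathrm{Gap}'(\pi)+\mathrm{Err}(\pi)+\mathrm{Err}(\pi^*)\le\mathrm{Gap}'(\pi)+\tfrac18\mathrm{reg}(\pi)+\tfrac14H\varepsilon .$$

Hence $\mathrm{reg}(\pi)\le\frac87\mathrm{Gap}'(\pi)+\frac27H\varepsilon$. Both inequalities of (3) follow with $\varepsilon/2$. $\square$
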